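# Limits of Stationarity Detection on Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

Let $\boldsymbol X$ be a Markov chain whose transition kernel $K$ is known to lie in a class $\mathscr N$ and is otherwise accessible only by simulation. We investigate when an exactly stationary state can be generated if the kernels are diffuse, that is, if no $K(x,\cdot)$ has a point mass. Two obstructions hold on any standard Borel space, even for algorithms that may restart the chain anywhere. First, there is no exact algorithm if $\mathscr N$ contains all kernels within a factor $1\pm\epsilon$ of some diffuse kernel. In particular, a Doeblin minorization with constant below one is not enough. Second, if a class of diffuse kernels is stable under a measure-determining family of small state-dependent perturbations, however smooth, then every exact algorithm has infinite mean run length for some member. We then give a necessary and sufficient condition for classes on a compact space whose densities lie in $[1/2,3/2]$ and obey a symmetric, convex, measure-determining constraint in each variable. An implementable stationarity detection time exists if and only if each constraint forces equicontinuity on some set of positive measure. For Sobolev balls $W^{s,p}$ on the $d$-torus, the condition is $sp>d$.

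Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]: Markov processes

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Initial transient, perfect simulation, regeneration, uniformity classes

## 1. INTRODUCTION

A steady-state simulation has no initial bias if it starts from a state drawn from the stationary distribution. Asmussen, Glynn and Thorisson [2] asked how much must be known about a Markov chain for such a state to be obtainable from simulated values alone. They called a family of kernels a *uniformity class* if one algorithm succeeds for all its members. The irreducible chains on a given finite set form a uniformity class, and the positive recurrent chains on a countably infinite set do not. The obstruction they found is lack of control on the tail of the cycle length.

Much faster algorithms for finite chains followed [1, 15, 19]. For chains with observable regenerations, Bernoulli factories [13] turn a summable tail bound into an exact algorithm [5, 8]. Lee, Doucet and Łatuszyński [14] obtained finite mean run length on a general space, assuming that one known point is reached from every state with probability above a known constant. Further impossibility results are in [7, 10].

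Many simulations, however, never visit the same state twice. The standard exact methods then use an explicit minorization, together with values of the transition density or draws from a residual kernel [16, 17]. Estimating the density gives approximate regenerations [4]. It is natural to hope that these are limitations of the methods, and that a chain known to mix rapidly can always be sampled exactly. Indeed, it is stated after Theorem 5.1 of [2] that the Doeblin chains form a uniformity class. The supporting construction (Example 7.4 there) splits the chain, and so uses more than its simulated values.

We show that there is a second obstruction, unrelated to cycle tails or mixing rates. In Section 2 we prove that knowing a diffuse kernel to within a factor $1\pm\epsilon$ never suffices for exact sampling. Thus the statement about Doeblin chains fails for algorithms that rely on simulation alone. We also prove that if a class of diffuse kernels allows enough small perturbations (Definition 2.3), then every exact algorithm has infinite mean run length somewhere on the class. Infinite means have been observed for particular algorithms in related settings [2, 5, 6, 8]. For these classes they are unavoidable.

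Both results come from one argument. An exact algorithm is forced to return one of the states it simulated, and the state *from which* that one was simulated is forced to be exactly stationary too. Repeating this step leads back through infinitely many transitions of a finite run.

Section 3 gives a sufficient condition for a stationary stopping time: a moment bound on return times, together with known bounds and a known modulus of continuity for the density on one recurrent rectangle. Section 4 shows that such a rectangle is also necessary, for classes of bounded densities defined by symmetric, convex, measure-determining constraints in each variable. Section 5 discusses the scope of the results and Section 6 gives examples. The proofs for Sections 2 and 4 are mostly in the Appendix.

Several tools are borrowed. Section 3 combines splitting [3, 18], the successive subtraction scheme of Keane and O'Brien [13], and Algorithm E of [2] as implemented in [5, 8]. The negative results use random sign perturbations, which are standard in nonparametric testing [12], and differentiation of a stopped likelihood, as in [20]. For a different, discrete problem, Yan et al. [21] show that an exact algorithm must have seen the value it returns.

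## 2. EXACT SAMPLERS: DEFINITIONS AND NONEXISTENCE THEORY

Let $S$ be a standard Borel space. Let $\boldsymbol X=\{X_n\}$ be a Markov chain on $S$ with kernel $K$, and let $U_0,U_1,\ldots$ be independent uniform r.v.'s, independent of $\boldsymbol X$. A *randomized stopping time* is a stopping time of $\{(X_n,U_n)\}$. We first recall the terminology of [2].

*Definition 2.1.* A r.v. is *implementable* if it is a measurable function of $\{(X_n,U_n)\}$ up to an a.s. finite randomized stopping time. Let each $K\in\mathscr N$ have a unique stationary distribution $\pi_K$. Then $\mathscr N$ is a *uniformity class* if one implementable r.v. has law $\pi_K$ for every $K\in\mathscr N$ and every initial distribution. A random time $T$ is an *$\mathscr N$-uniform stationarity detection time* if $\{X_{T+n}\}_{n\ge0}$ is a stationary $K$-chain in all these cases.

By the strong Markov property, a randomized stopping time with $X_T\sim\pi_K$ is a stationarity detection time. The results of this section apply to a wider family of algorithms.

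*Definition 2.2.* A *sampler* starts with a uniform seed $U$. At step $i$ it chooses a state $\xi_i$ as a measurable function of $U,Y_1,\ldots,Y_{i-1}$ and receives a fresh draw $Y_i\sim K(\xi_i,\cdot)$. It halts at a stopping time $N$ and returns a measurable function $Z$ of what it has seen. It is *exact on* $\mathscr N$ if, for every $K\in\mathscr N$, $N<\infty$ a.s. and the law of $Z$ is stationary for $K$.

A single trajectory corresponds to $\xi_{i+1}=Y_i$, so every uniformity class has an exact sampler. We call $K$ *diffuse* if $K(x,\{y\})=0$ for all $x,y$.

**THEOREM 2.1.** *Let $K_0$ be a diffuse kernel and let $0<\epsilon<1$. No sampler is exact on the class of Markov kernels $K$ with $(1-\epsilon)K_0\le K\le(1+\epsilon)K_0$.*

If $K_0$ satisfies a Doeblin minorization, all these kernels converge to stationarity at a common geometric rate. The difficulty is that they can differ from $K_0$ on arbitrarily fine scales. The next result shows that a price remains when only smooth perturbations are allowed.

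A family of bounded measurable functions is *determining* if the only finite signed measure that integrates all of them to zero is the zero measure. The trigonometric functions on a torus are an example.

*Definition 2.3.* A nonempty class $\mathscr N$ is *rich* if the following holds for each $K\in\mathscr N$. There are a Markov kernel $J(x,dy)=j(x,y)K(x,dy)$, with $j$ bounded and strictly positive, and determining families $\mathscr F_1,\mathscr F_2$, such that for $a\in\mathscr F_1$ and $h\in\mathscr F_2$ the kernel
$$K(x,dy)+\eta\,a(x)\bigl(h(y)-Jh(x)\bigr)J(x,dy)\tag{2.1}$$
belongs to $\mathscr N$ for all sufficiently small $\eta>0$.

One may take $J=K$, and the admissible size of $\eta$ may depend on $K$, $a$ and $h$.

**THEOREM 2.2.** *If a sampler is exact on a rich class $\mathscr N$ of diffuse kernels, then $\mathbb E_KN=\infty$ for some $K\in\mathscr N$.*

Neither theorem assumes that the measures $K(x,\cdot)$ have a common dominating measure.

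We now isolate the argument they share. Under a diffuse kernel, $Y_l$ differs a.s. from $Y_1,\ldots,Y_{l-1}$ and from $\xi_1,\ldots,\xi_l$. Let $I$ be the a.s. unique index $i\le N$ with $Y_i=Z$, and put $I=\infty$ if there is none. The *parent* of a sampler makes the same queries, but returns $\xi_I$ in place of $Z$ when $I<\infty$.

**PROPOSITION 2.1.** *Let $\mathscr N$ be a nonempty class of diffuse kernels and $\mathscr S$ a set of samplers. Suppose that each member of $\mathscr S$ has $I<\infty$ a.s. under every $K\in\mathscr N$, and that its parent belongs to $\mathscr S$. Then $\mathscr S$ is empty.*

PROOF. Otherwise, take a member and its successive parents, and let $I_1,I_2,\ldots$ be their indices on a common run. These are a.s. finite, and $Y_{I_{m+1}}=\xi_{I_m}$. Since $Y_l\ne\xi_i$ for $l\ge i$, we get $I_1>I_2>\cdots\ge1$, which is impossible. □

## 3. SIMULATION OF STATIONARY CHAINS WITH A REGULAR RECTANGLE

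Suppose that there are measurable sets $A,B$, a probability measure $\nu$ on $B$, and refining sequences of finite measurable partitions $\mathscr P_m$ of $A$ and $\mathscr Q_m$ of $B$, with $\nu(Q)>0$ for every $Q\in\mathscr Q_m$. We assume the following. The sets, the partitions, $\nu$ and all constants are common to the class $\mathscr N$.

**(H1)** For $x\in A$, the restriction of $K(x,\cdot)$ to $B$ is $k(x,y)\nu(dy)$, where $0<c\le k\le C$. The oscillation of $k$ on each cell of $\mathscr P_m\times\mathscr Q_m$ is at most $\epsilon_m$, and $\epsilon_m\to0$.

**(H2)** From every initial state, every cell of every $\mathscr P_m$ is a.s. visited infinitely often.

**(H3)** For some $p>1$, $\mathbb E_x\tau_A^p\le M$ for all $x\in A\cup B$, where $\tau_A=\inf\{n\ge1:X_n\in A\}$.

**THEOREM 3.1.** *Under (H1)–(H3), each $K\in\mathscr N$ has a unique stationary distribution, and one randomized stopping time $T$ satisfies $X_T\sim\pi_K$ for every $K\in\mathscr N$ and every initial distribution.*

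The rest of this section is the proof. A *rule* is a procedure that does not depend on $K$, follows the trajectory from its current state using fresh random numbers, and stops a.s. from every state under every $K\in\mathscr N$. Rules can be run one after another.

The first step is estimation. A family $r=(r_K)$ of functions on $A\times B$ is *learnable* if, for each $\epsilon>0$, there are an $m$ and a rule returning a function $\hat r$, constant on the cells of $\mathscr P_m\times\mathscr Q_m$, such that
$$\mathbb P_{x,K}\bigl(\sup|\hat r-r_K|>\epsilon\bigr)\le\epsilon\qquad\text{for all }x\in S,\ K\in\mathscr N.$$
Linear combinations of learnable families are learnable.

**LEMMA 3.1.** *Suppose that the oscillation of $q_K$ on the cells of $\mathscr P_m\times\mathscr Q_m$ tends to zero uniformly in $K$. Suppose also that for each cell $P$ there is a rule which, from any state, returns a point whose law restricted to $B$ is a mixture of the measures $q_K(x,y)\nu(dy)$, $x\in P$. Then $q$ is learnable.*

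PROOF. Choose $m$ so that the oscillation is at most $\epsilon/2$, and run the rule $n$ times for each $P\in\mathscr P_m$. On $P\times Q$, let $\hat q$ be the fraction of results in $Q$, divided by $\nu(Q)$. Each normalized indicator has conditional mean within $\epsilon/2$ of every value of $q_K$ on $P\times Q$. By Chebyshev's inequality for martingale differences, the error on this cell exceeds $\epsilon$ with probability at most $4/(n\epsilon^2\nu(Q)^2)$. Sum over the finitely many cells and take $n$ large. □

In particular $k$ is learnable: wait for a visit to $P$ and return the next state.

The second step is to steer the chain to a prescribed distribution. Call time $n$ a *crossing with origin $x$* if $X_{n-1}=x\in A$ and $X_n\in B$. By (H1) and (H2), crossings from each cell occur infinitely often. Given the history up to $n-1$ and the occurrence of a crossing with origin $x$, the law of $X_n$ is
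$$\gamma_x(dy)=k(x,y)\nu(dy)/K(x,B).$$
A *crossing rule* starts at a crossing, is told its origin $x$, and stops at a time $\sigma$ with $X_\sigma\in B$. It *has density* $q$ if $X_\sigma\sim q_K(x,y)\nu(dy)$ when the starting state has law $\gamma_x$.

A *target* is a learnable family $r$ such that $\int r_K(x,y)\nu(dy)=1$ for all $x\in A$, and $\delta\le r_K\le\Delta$ for known positive constants $\delta,\Delta$.

*Algorithm A.* (Steering to within a constant factor of a target $r$, after a crossing with origin $x$)

1. Learn $r$ with $\epsilon=\min(\delta/3,\delta^2/\Delta)$, and truncate $\hat r$ to $[\delta,\Delta]$.
2. Continue to the next crossing, say at time $n$.
3. With probability $\hat r(x,X_n)/\Delta$, let $\sigma\leftarrow n$ and stop; else return to 2.

**LEMMA 3.2.** *Algorithm A has a learnable density $q$ with $q_K\le 3(C/c)\,r_K$.*

PROOF. The algorithm stops a.s., because step 3 accepts with probability at least $\delta/\Delta$. Let $\rho$ be the time at which step 1 ends, and put $\alpha(y)=\hat r(x,y)/\Delta$. Summing over the possible values of $\sigma$ gives the density
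$$q_K(x,y)=\mathbb E_{\gamma_x}\Bigl[\alpha(y)\sum_{n=\rho}^{\sigma-1}1_A(X_n)\,k(X_n,y)\Bigr].\tag{3.1}$$
The same formula holds conditionally on the history at $\rho$. Let $v$ be the conditional mean of $\sum_{n=\rho}^{\sigma-1}1_A(X_n)$. The conditional density has integral one, so $cv\int\alpha\,d\nu\le1$. Hence
$$q_K(x,y)\le C\,\mathbb E[v\,\alpha(y)]\le\frac Cc\,\mathbb E\Bigl[\frac{\hat r(x,y)}{\int\hat r(x,\cdot)\,d\nu}\Bigr].$$
When the estimate is accurate, $\frac23r_K\le\hat r\le\frac43r_K$, and the ratio is at most $2r_K(x,y)$. The remaining event contributes at most $\epsilon\Delta/\delta\le r_K(x,y)$. This proves the bound.

Now take $m$ so large that $\hat r$ is constant on the cells of $\mathscr P_m\times\mathscr Q_m$, and let $(x,y)$ and $(x',y')$ lie in one cell. The algorithm acts identically for $x$ and $x'$, and $\alpha(y)=\alpha(y')$. Also,
$$\gamma_x\le(1+\epsilon_m/c)^2\gamma_{x'},\qquad k(\cdot,y)\le(1+\epsilon_m/c)\,k(\cdot,y').$$
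By (3.1), $q_K(x,y)\le(1+\epsilon_m/c)^3q_K(x',y')$. Since $q_K$ is uniformly bounded, its oscillations tend to zero uniformly. Lemma 3.1 applies with the rule that waits for a crossing from $P$ and then runs Algorithm A. □

**LEMMA 3.3.** *Under (H1) and (H2), every target is the density of a crossing rule.*

PROOF. Put $\kappa=c/(6C)$ and $r^{(0)}=r$. Given the target $r^{(l)}$, let $q^{(l)}$ be the density of Algorithm A for it, and set
$$r^{(l+1)}=\bigl(r^{(l)}-\kappa q^{(l)}\bigr)/(1-\kappa).$$
By Lemma 3.2, $r^{(l+1)}$ is learnable and lies between $r^{(l)}/2$ and $r^{(l)}/(1-\kappa)$. It has integral one, so it is again a target. Iterating,
$$r=\sum_{l<n}\kappa(1-\kappa)^lq^{(l)}+(1-\kappa)^nr^{(n)},$$
and the last term has mass $(1-\kappa)^n\to0$. So it suffices to choose $l$ with probability $\kappa(1-\kappa)^l$ and run Algorithm A for $r^{(l)}$. □

The third step is to produce regenerations. Attach an independent fair bit to each $X_n$. The enlarged chain satisfies (H1) and (H2), with cells $P\times\{0,1\}$ and $Q\times\{b\}$, and with $\nu$ multiplied by the law of a fair bit. Let $\lambda=c/2$ and
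$$r_K(x;y,1)=\frac{2\lambda}{K(x,B)},\qquad r_K(x;y,0)=\frac{2(k(x,y)-\lambda)}{K(x,B)}.$$
This function has integral one and lies in $[c,2C/c]$. It is learnable, by substituting an estimate of $k$ truncated to $[c,C]$. So it is a target.

Define stopping times $t_0=0<t_1<\cdots$ as follows. If $t_n+1$ is not a crossing, let $t_{n+1}=t_n+1$. Otherwise run the crossing rule with density $r$, let $t_{n+1}$ be the time at which it stops, and *mark* the index $n+1$ if the bit at that time is 1. Write $W_n=X_{t_n}$. Given the history at $t_n$, with $W_n=x$,
$$\begin{aligned}\mathbb P(W_{n+1}\in dy,\ \text{marked})&=\lambda1_A(x)\nu(dy),\\ \mathbb P(W_{n+1}\in dy,\ \text{unmarked})&=K(x,dy)-\lambda1_A(x)\nu(dy)=:R(x,dy).\end{aligned}\tag{3.2}$$
Thus $\{W_n\}$ is a $K$-chain. Marks occur infinitely often, and they divide it into i.i.d. cycles started from $\nu$.

Let $\tau$ be the cycle length. Start a cycle at index 0, and let $\sigma_0<\sigma_1<\cdots$ be the visits of $W$ to $A$. Let $G_l$ be the event that none of $\sigma_0+1,\ldots,\sigma_{l-1}+1$ is marked. It is determined at index $\sigma_l$ and has probability $(1-\lambda)^l$. Since
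$$\tau\le1+\sigma_0+\sum_{l\ge0}1_{G_l}(\sigma_{l+1}-\sigma_l),$$
(H3) and Minkowski's inequality give
$$\|\tau\|_p\le M_1:=1+M^{1/p}\Bigl(1+\sum_{l\ge0}(1-\lambda)^{l/p}\Bigr).$$
Hence $\mathbb P(\tau>n)\le g_n:=(M_1/(n+1))^p$, a known summable sequence.

The measure $\mu=\sum_{n\ge0}\nu R^n$ has mass $\mathbb E\tau<\infty$, and $\mu K=\mu-\nu+\lambda\mu(A)\nu$. Comparing masses gives $\mu K=\mu$. Any stationary distribution $\pi$ satisfies $\pi=\pi R+\lambda\pi(A)\nu$. Iterating, and using $\pi R^n(S)\to0$, shows that $\pi$ is a multiple of $\mu$. So $\pi_K=\mu/\mathbb E\tau$.

The last step uses the linear Bernoulli factory [13, 11]. For a known $b>0$, it converts i.i.d. coins of unknown bias $s\le1/(2b)$ into a coin of bias $bs$, using a.s. finitely many of them.

*Algorithm B.* (Generating a stationarity detection time)

1. Run $W$ to its first mark.
2. Choose $n\ge0$ with probability proportional to $g_n$.
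3. Using the indicators of $\{\tau>n\}$ in further cycles, generate a coin of bias $\mathbb P(\tau>n)/(2g_n)$. If it fails, return to 2.
4. Observe further cycles, and let $T$ be the first of the times $t_i$ at which one of them has age $n$.

The accepted $n$ has law $\mathbb P(\tau>n)/\mathbb E\tau$. Given $n$, the state $X_T$ has law $\nu R^n/\mathbb P(\tau>n)$. Therefore $X_T\sim\pi_K$, and Theorem 3.1 is proved.

## 4. A NECESSARY AND SUFFICIENT CONDITION

In this section $S$ is a compact metric space and $\varphi$ is a probability measure on $S$ without point masses. Prior knowledge is described by two sets $\mathscr A,\mathscr B$ of continuous functions bounded by $1/2$ in absolute value. We assume that:

- both sets are convex and symmetric about zero;
- the members of $\mathscr B$ have $\varphi$-mean zero;
- $\mathscr A$ and $\mathscr B\cup\{1\}$ are determining.

Let $\mathscr N(\mathscr A,\mathscr B)$ consist of the kernels $K(x,dy)=k(x,y)\varphi(dy)$ with
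$$k=1+H,\qquad H(\cdot,y)\in\mathscr A\ \text{ for all }y,\qquad H(x,\cdot)\in\mathscr B\ \text{ for all }x.$$
Such an $H$ is separately continuous and hence Borel. Since $1/2\le k\le3/2$, each step at least halves the total variation distance to $\pi_K$.

*Definition 4.1.* A *window* for a set of functions is a compact $F\subseteq S$ with $\varphi(F)>0$ such that the restrictions of the functions to $F$ are equicontinuous. The set has *spikes* if, for $\varphi$-a.e. $y$, some sequence of its members converges pointwise to a nonzero multiple of $1_{\{y\}}$.

**THEOREM 4.1.** *For $\mathscr N=\mathscr N(\mathscr A,\mathscr B)$, the following are equivalent.*

(a) *Some randomized stopping time is an $\mathscr N$-uniform stationarity detection time.*

(b) *Some implementable random time $T$ has $X_T\sim\pi_K$ for every $K\in\mathscr N$ and every initial distribution.*

(c) *Each of $\mathscr A$ and $\mathscr B$ has a window.*

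The existence of an implementable $\mathscr N$-uniform stationarity detection time lies between (a) and (b), so it is also equivalent to (c). The windows may be different and arbitrarily small.

The next result covers algorithms that restart the chain or return a state they have not visited.

**THEOREM 4.2.** *Let $\mathscr N=\mathscr N(\mathscr A,\mathscr B)$.*

(i) *If $\mathscr A$ has no window, then $\mathscr N$ is not a uniformity class.*

(ii) *If $\mathscr B$ has spikes, then no sampler is exact on $\mathscr N$.*

(iii) *If $\mathscr B$ has a window, then some sampler, using restarts, is exact on $\mathscr N$.*

(iv) *For any sampler that is exact on $\mathscr N$, the set $\{K:\mathbb E_KN=\infty\}$ is a dense $G_\delta$ subset of $\mathscr N$, in the uniform metric on densities.*

## 5. FURTHER DISCUSSION

For finite chains, restarts do not affect whether exact sampling is possible [2, Remark 3.1]. Parts (i) and (iii) of Theorem 4.2 show that they can on a continuous space. A single trajectory takes only one step from each state, and regularity in $x$ lets visits to nearby states stand in for repeated draws. Restarts supply such draws directly. By part (ii), they cannot compensate for spikes in $y$.

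The negative results concern exactness. In Section 4, a deterministic warm-up of order $\log(1/\epsilon)$ always gives total variation error below $\epsilon$. Unbiased estimation of stationary expectations is also a weaker requirement [9].

The results also depend on the type of access and on the class. They do not restrict algorithms that evaluate densities or drive several paths with common random numbers. They do not apply to kernels with point masses, such as Metropolis kernels. A class with a known regeneration set, or with finitely many unknown parameters, will generally not be rich.

Algorithm B is an existence proof, and we make no claim that it is practical. We also leave one case of the uniformity problem open. If $\mathscr A$ has a window but $\mathscr B$ has neither a window nor spikes, Theorem 4.1 excludes returning a visited state. It does not exclude returning some other function of the trajectory.

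## 6. EXAMPLES

*Example 6.1.* Let $S$ be uncountable and fix $0<\lambda<1$ and $m\ge1$. The class $\mathscr M_3$ of [2] consists of the kernels with $K^m(x,\cdot)\ge\lambda\varphi$ for all $x$ and some probability measure $\varphi$. Choose $\varphi$ without point masses, and apply Theorem 2.1 with $K_0(x,\cdot)=\varphi$ and $\epsilon=1-\lambda$. All the resulting kernels lie in $\mathscr M_3$. So $\mathscr M_3$ is not a uniformity class, even if $\varphi$ is revealed to the algorithm.

*Example 6.2.* Let $S$ be the $d$-torus with Lebesgue measure. For $s>0$ and $1\le p<\infty$, let $\mathscr W(s,p)$ be the set of continuous functions bounded by $1/2$ whose Sobolev norm in $W^{s,p}$ is at most 1. Take $\mathscr A=\mathscr W(s',p')$, and let $\mathscr B$ be the mean-zero part of $\mathscr W(s,p)$.

If $sp>d$, the Sobolev embedding makes $\mathscr W(s,p)$ equicontinuous on $S$. If $sp\le d$, take a smooth, compactly supported $\psi$ with integral zero and $\psi(0)=1$. The functions $\delta\psi(n(\cdot-y))$ have norm $O(\delta n^{s-d/p})$, so for small $\delta$ they provide spikes at every $y$. This also excludes windows, since a set of positive measure contains a nonisolated point.

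By Theorems 4.1 and 4.2, $\mathscr N(\mathscr A,\mathscr B)$ is a uniformity class if and only if
$$sp>d\quad\text{and}\quad s'p'>d.$$
With restarts, an exact sampler exists if and only if $sp>d$. In either model, the mean run length of any exact algorithm is infinite on a dense $G_\delta$ set of kernels.

*Example 6.3.* Theorem 3.1 does not require uniform ergodicity. Let $S=\mathbb R^d$ and let $A=B$ be a cube. Suppose that on $A\times A$ the kernels have Lebesgue densities with common positive upper and lower bounds and a common modulus of continuity. Suppose also that each $K$ has a finite function $V\ge1$ with $KV\le\rho V$ off $A$ and $KV\le b$ on $A$, where $0<\rho<1$ and $b$ are known.

The usual supermartingale argument shows that $A$ is reached from every state, and that $\mathbb E_x\rho^{-\tau_A}\le b/\rho$ on $A$. With dyadic partitions, (H1)–(H3) follow.

## 7. APPENDIX: PROOFS

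We use the following change of measure repeatedly. If $K'(x,dy)=f(x,y)K(x,dy)$, then on $\{N<\infty\}$ the law of a sampler's run under $K'$ has density $\prod_{i\le N}f(\xi_i,Y_i)$ with respect to its law under $K$. If the sampler stops a.s. under both kernels, this product has $\mathbb P_K$-mean one.

PROOF OF THEOREM 2.1. Let $\mathscr N$ be the class of Markov kernels $fK_0$ with $f$ measurable and $\sup|f-1|<\epsilon$. Suppose that a sampler is exact on $\mathscr N$, and fix $K\in\mathscr N$.

Take refining finite partitions of $S$ that separate points. Let $h_n$ equal an independent fair sign on each cell of the $n$th partition, and write $\bar{\mathbb E}$ for the average over these signs. Since $K$ is diffuse,
$$\bar{\mathbb E}\,(Kh_n(x))^2=\sum_{\text{cells }P}K(x,P)^2\to0\qquad\text{for every }x.\tag{7.1}$$
Let $a$ be measurable, with supremum norm so small that
$$K_n(x,dy)=\bigl[1+a(x)(h_n(y)-Kh_n(x))\bigr]K(x,dy)$$
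belongs to $\mathscr N$ for all $n$ and all signs. Let $L_n$ be the likelihood ratio of the run. The output under $K_n$ is stationary, so
$$\mathbb E_K[L_nh_n(Z)]=\mathbb E_K[L_n\,K_nh_n(Z)],\qquad K_nh_n=Kh_n+a\bigl(1-(Kh_n)^2\bigr).\tag{7.2}$$

Fix a finite run with distinct $Y_i$. For large $n$, the distinct points among $Y_1,\ldots,Y_N,Z$ lie in distinct cells and carry independent signs. By (7.1), $L_n$ differs from $\prod_{i\le N}(1+a(\xi_i)h_n(Y_i))$ by a term tending to zero in $\bar{\mathbb E}$-mean. Therefore
$$\bar{\mathbb E}L_n\to1,\qquad\bar{\mathbb E}[L_nh_n(Z)]\to a(\xi_I)1_{\{I<\infty\}},\qquad\bar{\mathbb E}[L_n\,K_nh_n(Z)]\to a(Z).$$
Since $\mathbb E_K\bar{\mathbb E}L_n=1$, Scheffé's lemma shows that $\bar{\mathbb E}L_n$ is uniformly integrable. It dominates the other two sequences in absolute value. Averaging (7.2) over the signs and passing to the limit gives
$$\mathbb E_K[a(\xi_I);I<\infty]=\mathbb E_Ka(Z).$$
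By scaling, this holds for all bounded $a$. So $I<\infty$ a.s., and $\xi_I$ has the law of $Z$. As $K$ was arbitrary, the parent is exact on $\mathscr N$. Apply Proposition 2.1 to the set of all samplers exact on $\mathscr N$. □

PROOF OF THEOREM 2.2. Let $\mathscr S$ be the set of samplers that are exact on $\mathscr N$ and have $\mathbb E_KN<\infty$ for every $K\in\mathscr N$. Take one, fix $K$, and let $\pi$ be the law of $Z$. Write (2.1) as $K_\eta=(1+\eta s)K$, where
$$s(x,y)=a(x)\bigl(h(y)-Jh(x)\bigr)j(x,y).$$
Then $|s|\le b$ for some $b$, and $\int s(x,y)K(x,dy)=0$. Put
$$L_\eta=\prod_{i\le N}\bigl(1+\eta s(\xi_i,Y_i)\bigr),\qquad V=\sum_{i\le N}s(\xi_i,Y_i).$$
We have $\mathbb E_KL_\eta=1$, and $\mathbb E_KV=0$ by optional stopping. For small $\eta$, Bernoulli's inequality shows that $(L_\eta-1)/\eta+bN\ge0$. These variables converge pointwise to $V+bN$ and have the same finite mean as the limit. By Scheffé's lemma, $(L_\eta-1)/\eta\to V$ in $L^1$.

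For bounded $g$, stationarity gives $\mathbb E_K[L_\eta g(Z)]=\mathbb E_K[L_\eta K_\eta g(Z)]$. Differentiating at $\eta=0$ from the right,
$$\mathbb E_K\bigl[V\,(g(Z)-Kg(Z))\bigr]=\iint\pi(dx)K(x,dy)\,s(x,y)g(y).\tag{7.3}$$

Define three finite measures on triples $(x,y,z)$. The first is $Q=\mathbb E_K\sum_{i\le N}\delta_{(\xi_i,Y_i,Z)}$. The second, $Q'$, is obtained from $Q$ by moving the third coordinate one step under $K$. The third is $D=\pi(dx)K(x,dy)\delta_y(dz)$. With $\Lambda=j(x,y)(Q-Q'-D)$, equation (7.3) reads
$$\int a(x)h(y)g(z)\,d\Lambda=\int a(x)\,Jh(x)\,g(z)\,d\Lambda.$$
Since $\mathscr F_1$ and $\mathscr F_2$ are determining, this extends first to all bounded $a$ and then to all bounded $h$. Hence
$$\Lambda(dx,dy,dz)=\Lambda(dx,S,dz)\,J(x,dy).$$

The right side vanishes on subsets of $\{y=z\}$, because $J$ is diffuse. So does $Q'$, because $K$ is diffuse. Since $j>0$, the restriction of $Q$ to $\{y=z\}$ equals $D$. Taking first marginals,
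$$\mathbb P_K(\xi_I\in\cdot\,,\ I<\infty)=\pi.$$
Thus $I<\infty$ a.s. and the parent is exact. It has the same $N$, so it belongs to $\mathscr S$. By Proposition 2.1, $\mathscr S$ is empty. □

The remaining proofs are in the setting of Section 4, with $\mathscr N=\mathscr N(\mathscr A,\mathscr B)$. A uniformly bounded sequence $g_n$ is *weakly null* if $\int g_nf\,d\varphi\to0$ for all $f\in L^1(\varphi)$. For such a sequence, any bounded measurable $\Phi$, and any nonempty $\Gamma\subseteq\{1,\ldots,m\}$,
$$\int\Phi(y_1,\ldots,y_m)\prod_{i\in\Gamma}g_n(y_i)\,d\varphi^m\to0.\tag{7.4}$$
This is clear for product functions $\Phi$, and it follows in general by approximation in $L^1$.

**LEMMA 7.1.** *Let $\mathscr G$ be $\mathscr A$ or $\mathscr B$. If $\mathscr G$ has no window, it contains a weakly null sequence $g_n$ with $\limsup|g_n|>0$ a.e.*

PROOF. Let $e_1,e_2,\ldots$ be dense in the unit ball of $L^1(\varphi)$, and put $|g|_w=\sum_l2^{-l}|\int ge_l\,d\varphi|$. The set $\mathscr G$ is totally bounded for this seminorm. Define
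$$u_m(y)=\sup\{|g(y)|:g\in\mathscr G,\ |g|_w\le1/m\},\qquad u=\lim_mu_m.$$
Since $C(S)$ is separable, each supremum can be taken over a fixed countable set.

Suppose that $\varphi(u=0)>0$. By Egorov's theorem and regularity, $u_m\to0$ uniformly on a compact $F$ of positive measure. If $g,g'\in\mathscr G$ and $|g-g'|_w\le2/m$, then $(g-g')/2\in\mathscr G$, and so $|g-g'|\le2u_m$. Thus $\mathscr G$ is totally bounded in $C(F)$. This makes $F$ a window, a contradiction.

So $u>0$ a.e. For each $m$, choose finitely many $g\in\mathscr G$ with $|g|_w\le1/m$ whose largest absolute value exceeds $u/2$ outside a set of measure $2^{-m}$. List these finite sets one after another. The resulting sequence is weakly null, and $\limsup|g_n|\ge u/2$ a.e. by the Borel–Cantelli lemma. □

Let $\mathscr N^\circ$ consist of the kernels with density $1+\theta H$, where $0\le\theta<1$ and $1+H$ is the density of a member of $\mathscr N$. For such a $K$, fix $0<\eta<1-\theta$. By convexity and symmetry, for all $a\in\mathscr A$ and $h\in\mathscr B$, the kernel $K^{a,h}$ with density
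$$k(x,y)+\eta a(x)h(y)$$
also belongs to $\mathscr N^\circ$.

Write $\pi$ and $\pi^{a,h}$ for the two stationary distributions, and also for their densities. We have $\pi^{a,h}-\pi=(\pi^{a,h}-\pi)K+\eta\pi^{a,h}(a)\,h\varphi$. Since $K$ at least halves the norm of a measure of mass zero, iteration gives
$$\pi^{a,h}-\pi=\eta\,\pi^{a,h}(a)\,w_h,\qquad w_h=\sum_{l\ge0}(h\varphi)K^l.\tag{7.5}$$

We need two consequences. First let $a_n$ be weakly null and $h$ fixed. Both $\pi(a_n)$ and $w_h(a_n)$ tend to zero. Integrating $a_n$ in (7.5) gives $\pi^{a_n,h}(a_n)\to0$, and hence
$$\pi^{a_n,h}\to\pi\quad\text{in total variation.}\tag{7.6}$$
Next let $h_n$ be weakly null and $a$ fixed. The density of $(h_n\varphi)K$ tends to zero at every point, boundedly, and so in $L^1$. The later terms of $w_{h_n}$ therefore have densities whose sum tends to zero uniformly. It follows that $w_{h_n}(a)\to0$ and $\pi^{a,h_n}(a)\to\pi(a)$. For the versions of the densities given by (7.5),
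$$\pi^{a,h_n}(y)=\pi(y)+\eta\pi(a)h_n(y)+o(1)\quad\text{for every }y.\tag{7.7}$$

PROOF OF THEOREM 4.2(i). Suppose that $Z$ is an implementable r.v., determined at time $\beta$, with law $\pi_K$ for all $K$ and all initial distributions. Fix a Borel set $E$. Let $\Phi_t(x_0,\ldots,x_t)$ be the probability, over the uniform r.v.'s, that $\beta\le t$ and $Z\in E$ when the path begins with $x_0,\ldots,x_t$. It is nondecreasing in $t$ and does not depend on $K$. Put
$$M_l^K(x_0,\ldots,x_l)=\lim_{t\to\infty}\int\Phi_t\prod_{i=l+1}^tk(x_{i-1},x_i)\,\varphi(dx_i).\tag{7.8}$$
The limit is increasing, and $M_l^K=\int k(x_l,y)M_{l+1}^K(x_0,\ldots,x_l,y)\varphi(dy)$. We prove by induction that
$$M_l^K=\pi_K(E)\quad\varphi^{l+1}\text{-a.e., for every }K\in\mathscr N^\circ.\tag{7.9}$$
For $l=0$ this is exactness from each initial state.

Assume (7.9) for $l$. Take $a_n\in\mathscr A$ from Lemma 7.1, fix $K\in\mathscr N^\circ$, and let $h$ range over a countable, symmetric, uniformly dense subset of $\mathscr B$. For a.e. $(x_0,\ldots,x_l)$, equation (7.9) holds for $K$ and for all the $K^{a_n,h}$, and $a_n(x_l)\to\alpha\ne0$ along a subsequence. Fix such a point.

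For each $t>l$, the integral in (7.8) for $K^{a_n,h}$ is at most $\pi^{a_n,h}(E)$. Expand its factors with $i\ge l+2$. Every term containing some $a_n(x_{i-1})$ tends to zero by (7.4). Let $n\to\infty$ along the subsequence, using (7.6), and then let $t\to\infty$. This gives
$$\pi(E)\ge\int\bigl(k(x_l,y)+\eta\alpha h(y)\bigr)M_{l+1}^K(x_0,\ldots,x_l,y)\,\varphi(dy)=\pi(E)+\eta\alpha\int hM_{l+1}^K\,d\varphi.$$
The same holds for $-h$, so the last integral is zero. Since $\mathscr B\cup\{1\}$ is determining, $M_{l+1}^K(x_0,\ldots,x_l,\cdot)$ is a.e. constant. The constant is $M_l^K=\pi(E)$, and the induction is complete.

Apply (7.9) to the kernel with $k=1$. It gives $\Phi_t\le M_t^K=\varphi(E)$ a.e. Integrate over a path of any $K'\in\mathscr N$ started from $\varphi$, and let $t\to\infty$. Then $\pi_{K'}(E)\le\varphi(E)$ for every $E$, so $\pi_{K'}=\varphi$.

But the determining assumptions provide $a\in\mathscr A$ with $\varphi(a)\ne0$, and $h\in\mathscr B$ that is not a.e. zero. The kernel with density $1+a(x)h(y)$ belongs to $\mathscr N$ and does not preserve $\varphi$. This is a contradiction. □

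Call a sampler *selecting* if it follows one trajectory from a fixed state $x_0$ and returns one of the states visited.

**LEMMA 7.2.** *Let a sampler be exact on $\mathscr N^\circ$. Assume either that* (1) *it is selecting and $\mathscr B$ has no window, or that* (2) *$\mathscr B$ has spikes. Then, for every $K\in\mathscr N^\circ$, $I<\infty$ a.s. and $\xi_I\sim\pi_K$.*

PROOF. Fix $K\in\mathscr N^\circ$, and let $\mathbb P^y$ be a regular conditional law of the run under $K$, given $Z=y$. Let $a$ range over a countable, symmetric, uniformly dense subset of $\mathscr A$. Let $h$ range over a countable set $\mathscr B_0$. In case (1) this is the sequence from Lemma 7.1, and in case (2) it is a uniformly dense subset of $\mathscr B$.

Exactness under $K^{a,h}$ gives, for a.e. $y$ and all these $a,h$ and all $t$,
$$\pi^{a,h}(y)\ge\pi(y)\,\mathbb E^y[L^{a,h};N\le t],\qquad L^{a,h}=\prod_{i\le N}\Bigl(1+\eta\frac{a(\xi_i)h(Y_i)}{k(\xi_i,Y_i)}\Bigr).\tag{7.10}$$
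We claim that for a.e. $y$ there is a weakly null sequence $h_n\in\mathscr B_0$ with $h_n(y)\to\delta\ne0$ such that, for all these $a$ and all $t$,
$$\mathbb E^y[L^{a,h_n};N\le t]\to\mathbb P^y(N\le t)+\eta\delta\,\mathbb E^y\Bigl[\frac{a(\xi_I)}{k(\xi_I,y)};\ I\le N\le t\Bigr].\tag{7.11}$$

In case (2), choose $h_n\to\delta1_{\{y\}}$ pointwise. This sequence is weakly null because $\varphi(\{y\})=0$. Under $\mathbb P^y$ the $Y_i$ are distinct and $Z=y$, so every factor with $i\ne I$ tends to one. Bounded convergence gives (7.11).

In case (1), choose a subsequence along which $h_n(y)$ has a nonzero limit. Here $I<\infty$ a.s., since $\pi(\{x_0\})=0$. On $\{N=m,I=i\}$, the vector $(Y_1,\ldots,Y_m)$ has a bounded density $\Psi_{m,i}$ with respect to $\varphi^m$. For a.e. $y$, therefore,
$$\pi(y)\,\mathbb E^y[L^{a,h_n};N=m,I=i]=\int\bigl(L^{a,h_n}\Psi_{m,i}\bigr)\big|_{y_i=y}\prod_{l\ne i}\varphi(dy_l).$$
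Expand the factors of $L^{a,h_n}$ with $l\ne i$. By (7.4), every term containing some $h_n(y_l)$ tends to zero. The $i$th factor converges uniformly to $1+\eta\delta a(\xi_i)/k(\xi_i,y)$. Summing over $i\le m\le t$ gives (7.11).

Now let $n\to\infty$ in (7.10), using (7.7) and (7.11), and then let $t\to\infty$. We obtain
$$\delta\,\pi(a)\ge\delta\,\pi(y)\,\mathbb E^y\bigl[a(\xi_I)/k(\xi_I,y);\ I<\infty\bigr].$$
Replacing $a$ by $-a$ gives equality. Since $\mathscr A$ is determining,
$$\pi(y)\,\mathbb P^y(\xi_I\in dx,\ I<\infty)=k(x,y)\,\pi(dx)\quad\text{for a.e. }y.$$
Integrating against $\varphi(dy)$ yields $\mathbb P_K(\xi_I\in dx,\ I<\infty)=\pi(dx)$. □

PROOF OF THEOREM 4.1. Clearly (a) implies (b).

Assume (b), with $T$ determined at the stopping time $\beta$. Then $X_T$ is determined at the stopping time $\max(\beta,T)$, so $\mathscr A$ has a window by Theorem 4.2(i). Also, $X_T$ is the output of a selecting sampler, and the parent of a selecting sampler is selecting. If $\mathscr B$ had no window, Lemma 7.2 and Proposition 2.1 would show that no selecting sampler is exact on $\mathscr N^\circ$. Hence (c) holds.

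Assume (c), and let $A$ and $B$ be windows for $\mathscr A$ and $\mathscr B$. Changing one variable at a time shows that the densities have a common modulus of continuity on $A\times B$. Take refining finite Borel partitions of $A$ and $B$ with mesh tending to zero, and delete all $\varphi$-null cells from these sets. This removes only a null set.

Then (H1) holds with $\nu=\varphi(\cdot\mid B)$. Each step enters a set $P$ with probability at least $\varphi(P)/2$, which gives (H2) and (H3). Theorem 3.1 now gives (a). □

PROOF OF THEOREM 4.2(ii)–(iv). Part (ii) follows from case (2) of Lemma 7.2, by applying Proposition 2.1 to all samplers exact on $\mathscr N^\circ$.

For (iii), prepare $B$, $\nu$ and $\mathscr Q_m$ as in the preceding proof. Repeated queries at a state $x$ give an i.i.d. sequence, which is a Markov chain with all rows equal to $K(x,\cdot)$. As $x$ and $K$ vary, these chains satisfy (H1) and (H2) with common constants, $A=S$ and $\mathscr P_m=\{S\}$.

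One step of the construction leading to (3.2), applied to this auxiliary chain, returns a marked point with law $\lambda\nu$ or an unmarked point with law $K(x,\cdot)-\lambda\nu$. Restart at the returned point and repeat. This simulates (3.2) for $K$ with $A=S$. The cycles are geometric, so Algorithm B with $g_n=(1-\lambda)^n$ returns a state with law $\pi_K$.

For (iv), note that $\mathscr N^\circ$ is dense in $\mathscr N$. Its intersection with any nonempty open subset of $\mathscr N$ is rich, with $J(x,\cdot)=\varphi$, $\mathscr F_1=\mathscr A$ and $\mathscr F_2=\mathscr B\cup\{1\}$. By Theorem 2.2, that intersection contains a kernel with $\mathbb E_KN=\infty$. So these kernels are dense.

Each $\mathbb P_K(N>t)$ is continuous in $k$, so $\mathbb E_KN=\sum_{t\ge0}\mathbb P_K(N>t)$ is lower semicontinuous. The set where it is infinite is therefore a $G_\delta$. □
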